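# On the Secrecy Capacity of the Non-Degraded Bosonic MIMO Wiretap Channel: When Is a Stationary Solution Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the classical multiple-input multiple-output (MIMO) Gaussian wiretap channel, Gaussian signaling without artificial noise attains the secrecy capacity. If the capacity is positive, the non-convex rate maximization also has a single Karush–Kuhn–Tucker (KKT) point. We ask what survives when the field is quantized. The channel is a passive linear network, the eavesdropper holds only her own receive modes, and every receive mode has the same thermal noise of $\nu$ photons. Let $\kappa$ be the condition number of the stacked channel matrix. If $\nu\ge3\kappa$, we prove that both classical statements hold at every power, for degraded and non-degraded channels, with arbitrary quantum encoders and measurements. This determines the capacity exactly, and the order of the threshold is optimal. At $\nu=0$, in contrast, artificial noise strictly helps at every power unless the channel is an orthogonal sum of a degraded and a reversely degraded channel. Two further results hold for coherent-state encoders, and for all encoders if $\nu\ge2$ or the links are sufficiently lossy. For $\nu>0$, a covariance attains capacity exactly when it is a KKT point satisfying one matrix inequality. For $\nu\ge0$, a classically optimal covariance is within $0.22$ nat per transmit mode of capacity.

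## I. Introduction

As wireless links move to terahertz and optical carriers, the thermal noise per mode falls and the quantum nature of the field becomes relevant. A security guarantee should then cover an eavesdropper who stores her signals and measures them collectively. A capacity theorem should also cover a transmitter who sends squeezed or entangled states. Wyner's wiretap channel (WTC) [1] must therefore be studied in its bosonic form.

The classical theory is well developed. For the MIMO Gaussian WTC, a Gaussian codebook without artificial noise is optimal [2]–[4]. Finding its covariance is a non-convex problem unless the channel is degraded, and algorithms for it were given in [5], [6]. Mukherjee *et al.* [7] proved that this problem has only one KKT point when the capacity is positive, so local methods solve it globally.

Quantum WTCs have a general coding theorem [8], [9], but its formula is multi-letter. The pure-loss bosonic channel, where Eve collects everything that Bob misses, was treated in [10], [11]. There the two channel Gram matrices commute and the modes decouple. Eavesdroppers with limited apertures have been studied through key rates and bounds [12], [13]. Recent exact multimode results concern other tasks, such as communication without secrecy [14] and two-way assisted communication [15]. To our knowledge, the power-constrained secrecy capacity was not known for non-degraded bosonic MIMO channels that do not decouple.

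For passive channels with equal thermal noise $\nu$ at both receivers, our contributions are as follows.

- We determine the secrecy capacity and, when it is positive, prove uniqueness of the KKT point. This holds at all powers if $\nu\ge3\kappa$. For $\nu\ge2$ it also holds for all channels up to a signal-to-noise ratio of $3\nu^2$ (Theorem 2).
- For $\nu>0$ we give a necessary and sufficient first-order test for a covariance to attain capacity (Theorem 1). It needs Assumption 1 below, which holds for coherent-state encoders, for $\nu\ge2$, and for sufficiently lossy links.
- We show that both thresholds have the right order, and that non-optimal KKT points exist for every $\nu>0$ (Theorem 3). For $\nu=0$ we identify all channels on which Gaussian signaling without artificial noise is optimal (Theorem 4).
- Under Assumption 1, the covariance computed in [7], with noise level $\nu+\frac12$, is within $0.22$ nat per transmit mode of capacity (Theorem 5).

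The converse adapts channel enhancement [4], [16] and uses the minimum output entropy theorem [17]. Artificial noise is due to [18], and noisy preprocessing is known to help in quantum key distribution [19]. Theorem 4 uses the logarithmic singularity of entropy, in the spirit of [20].

*Notation:* $X^\dagger$, $|X|$ and $\|X\|$ are the Hermitian transpose, determinant and spectral norm, and $\succeq$ is the semidefinite order. $\mathsf S$ and $\mathsf I$ denote von Neumann entropy and mutual information in nats. Every integral in $t$ runs over $[\nu,\nu+1]$.

## II. System Model and Secrecy Capacity Problem

Alice controls $N_t$ bosonic modes. Bob and Eve receive $N_r$ and $N_e$ modes,
$$\hat y_b=H\hat q+\hat z_b,\qquad \hat y_e=G\hat q+\hat z_e,$$
where $H$ and $G$ are known to all. Precisely, the input passes through a passive network with transfer matrix $K=\binom HG$ and vacuum at the unused ports. Each output mode is then displaced by an independent $\mathcal{CN}(0,\nu)$ variable. A coherent state $|q\rangle$ thus becomes a product of $\nu$-photon thermal states displaced by $Hq$ and $Gq$. Put
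$$A=H^\dagger H,\qquad B=G^\dagger G,\qquad \Delta=A-B .$$
Passivity means $A+B\preceq I$. Modes in $\ker K$ reach nobody and can be deleted, so we take $A+B\succ0$.

A code uses the channel $n$ times and at most $nP_T$ photons on average, with $P_T>0$. The secrecy capacity $C$ is the supremum of rates at which a uniform message $\mathsf M$ can be sent with vanishing error probability and vanishing leakage $\mathsf I(\mathsf M;\mathsf E^n)/n$ to Eve's modes. Unless stated otherwise, Alice may send any state. If $\Delta\preceq0$, Eve can simulate Bob and $C=0$.

Let $\kappa$ be the ratio of the largest to the smallest singular value of $K$, and set
$$\tau=\nu+\tfrac12,\qquad \eta=\max\{\|A\|,\|B\|\},\qquad \mathrm{snr}=\eta P_T/\tau .$$
With $g(x)=(x+1)\ln(x+1)-x\ln x$, define
$$\phi(x)=g(x+\nu)-g(\nu)=\int\ln(1+x/t)\,dt,\qquad h(x)=\int\frac{x}{t+x}\,dt .$$

*Gaussian signaling* means sending $|q\rangle$ with $q\sim\mathcal{CN}(0,Q)$. Bob's Holevo information minus Eve's is then
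$$R(Q)=\operatorname{tr}\phi(HQH^\dagger)-\operatorname{tr}\phi(GQG^\dagger)=\int C_s(Q/t)\,dt,$$
where $C_s(Q)=\ln|I+AQ|-\ln|I+BQ|$ is the classical secrecy rate. The counterpart of the problem in [7] is
$$R^\star=\max_{Q\in\mathcal Q}R(Q),\qquad \mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le P_T\}.\tag{1}$$

The wiretap coding theorem [8], [9] makes the difference of the two Holevo informations achievable for any ensemble that meets the power constraint. See [11] for the energy-constrained argument, which involves only the two marginal channels. Sending a Gaussian signal of covariance $Q_1$ plus independent Gaussian *artificial noise* of covariance $Q_2$ gives
$$C\ge R(Q_1+Q_2)-R(Q_2),\qquad Q_1,Q_2\succeq0,\quad Q_1+Q_2\in\mathcal Q.\tag{2}$$
In particular $C\ge R^\star$.

For $D\succeq0$, let $C_s^D$ and $R^D$ be $C_s$ and $R$ with $A$ replaced by $B+D$. If $D=LL^\dagger$ and $L$ has $p$ columns, then
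$$C_s^D(S)=\ln\bigl|I_p+L^\dagger\bigl(S-SG^\dagger(I+GSG^\dagger)^{-1}GS\bigr)L\bigr| .$$
The inner Schur complement is matrix concave in $S$, as in [6]. Hence $C_s^D$, $\exp(C_s^D/p)$ and $R^D$ are concave. The following converse is proved in the Appendix.

**Lemma 1.** *Let $D\succeq0$ and $D\succeq\Delta$. Suppose that Alice is restricted to mixtures of coherent states, or that $\nu>0$ and $D/(\nu+1)+B/\nu\preceq I$, or that $\nu=0$ and $D+2B\preceq I$. Then $C\le\max_{\mathcal Q}R^D$.*

**Assumption 1.** One of the following holds:

1. Alice is restricted to mixtures of coherent states, and $C$ denotes the restricted capacity.
2. $\nu>0$ and $(A+\|A\|I)/(\nu+1)+B/\nu\preceq I$.
3. $\nu=0$ and $\|A\|+\|B\|\le\frac12$.

Under this assumption, the side condition of Lemma 1 holds for every $D\preceq A+\|A\|I$. By passivity, case 2 holds for all channels when $\nu\ge2$.

## III. Optimality and Uniqueness of the KKT Point of (1)

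Fix $Q\succeq0$. For $X\succeq0$ and $t>0$, the gradient of $\ln|I+XQ/t|$ with respect to $Q$ is
$$\Phi_t(X)=X(tI+QX)^{-1},\qquad 0\preceq\Phi_t(X)\preceq X/t .$$
We use two properties:
$$\Phi_t(X+Y)=\Phi_t(X)+Y/t\quad\text{if }Y\succeq0,\ QY=0,\tag{3}$$
$$X_1\succeq X_2\iff\Phi_t(X_1)\succeq\Phi_t(X_2).\tag{4}$$
The first follows from $Y(tI+QX)=tY$. For the second, the derivative of $\Phi_t$ is the congruence $Y\mapsto t(tI+XQ)^{-1}Y(tI+QX)^{-1}$. The inverse map $F\mapsto tF(I-QF)^{-1}$ is defined on the convex set $\{F\succeq0:Q^{1/2}FQ^{1/2}\prec I\}$, and its derivative is also an invertible congruence. Integrating along segments gives (4), and the same statement for $\succ$.

For the rest of this section let $\nu>0$. Put $\Phi=\int\Phi_t\,dt$ and $\beta=\int dt/t$. The KKT conditions of (1) are $Q\in\mathcal Q$ and
$$\Phi(A)-\Phi(B)+Z=\lambda I,\quad Z\succeq0,\quad QZ=0,\quad \lambda\ge0,\quad \lambda(\operatorname{tr}Q-P_T)=0.\tag{5}$$
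In the classical problem, (4) turns a KKT point into a degraded channel. The averaged map $\Phi$ does not satisfy the reverse implication in (4). The next theorem shows that this is the only obstruction.

**Theorem 1.** *Let $\nu>0$ and let Assumption 1 hold. A matrix $Q\in\mathcal Q$ satisfies $R(Q)=C$ if and only if it is a KKT point with*
$$\beta\Delta+Z\succeq0.\tag{6}$$
*If such a point exists and $\Delta\npreceq0$, it is the only maximizer of (1). If none exists, some rate in (2) exceeds $R^\star$.*

*Proof.* Suppose that no rate in (2) exceeds $R(Q)$. Then $(Q,0)$ maximizes the right side of (2). That problem is smooth and its constraints are convex and strictly feasible. Its KKT conditions at $(Q,0)$ are (5) together with
$$\nabla R(Q)-\nabla R(0)+Z'=\lambda I,\qquad Z'\succeq0 .$$
Since $\nabla R(0)=\beta\Delta$, we get $Z'=\beta\Delta+Z$. This proves necessity and the last claim.

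Conversely, assume (5) and (6), and put $D=\Delta+Z/\beta$. Then $D\succeq0$ and $D\succeq\Delta$. If $\lambda>0$, then $Q\ne0$, and testing (5) on the range of $Q$ gives $\lambda\le\beta\|A\|$. Also $Z\preceq\lambda I+\beta B$. Hence
$$D\preceq A+\|A\|I,\tag{7}$$
and Lemma 1 applies. By (3), $\nabla R^D(Q)=\lambda I$, so $Q$ maximizes the concave function $R^D$ on $\mathcal Q$. Since $ZQ=0$,
$$C\le R^D(Q)=R(Q)\le C.$$

For uniqueness, let $M_t=\Phi_t(B+D)-\Phi_t(B)\succeq0$, so that $\int M_t\,dt=\lambda I$. If $\lambda=0$, then $M_t=0$, whence $D=0$ and $\Delta\preceq0$. Thus $\lambda>0$. This forces $B+D\succ0$ and $\Phi_t(B+D)\succ0$.

Any maximizer $Q+X$ of $R$ also maximizes $R^D\ge R$. So $R^D$ is constant between $Q$ and $Q+X$, and its second derivative at $Q$ in this direction vanishes:
$$\int\operatorname{tr}\bigl(XM_tX\,(\Phi_t(B+D)+\Phi_t(B))\bigr)\,dt=0 .$$
It follows that $M_tX=0$ for all $t$. Integrating gives $\lambda X=0$. ∎

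Thus the multiplier that excludes artificial noise is, up to scale, the gap between the enhanced receiver and Eve. If artificial noise cannot improve a KKT point to first order, no code can improve it. We now show that (6) is automatic in a large regime.

**Theorem 2.** *Let $\Delta\npreceq0$, and suppose that one of the following holds:*

- *(a) $\nu\ge3\kappa$;*
- *(b) $\nu\ge2$ and $\mathrm{snr}\le3\nu^2$;*
- *(c) $\nu>0$, $\eta P_T\le\nu/6$, and Assumption 1 holds.*

*Then (1) has exactly one KKT point $Q$, and*
$$C=R^\star=\operatorname{tr}\phi(HQH^\dagger)-\operatorname{tr}\phi(GQG^\dagger).$$

*Proof.* Assumption 1 holds in every case, and a maximizer of (1) is a KKT point. By Theorem 1, it suffices to show that every KKT point satisfies (6). Take one, and put $\tilde A=A+Z/\beta$ and $D=\tilde A-B$. By (3),
$$\Phi(\tilde A)-\Phi(B)=\lambda I,\qquad Q\tilde A=QA.\tag{8}$$
We must prove $D\succeq0$. For Hermitian $M$,
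$$\|\lambda I-M\|\le\tfrac12\|M\|\quad\Longrightarrow\quad M\succeq0,\tag{9}$$
because the hypothesis gives $\|M\|\le2\lambda$ and then $\|\lambda I-M\|\le\lambda$.

*Case (c).* The factorization used in [7] gives
$$\Phi_t(\tilde A)-\Phi_t(B)=t^{-1}(I+AQ/t)^{-1}D\,(I+QB/t)^{-1}.$$
Each inverse differs from $I$ by at most $1/5$ in norm. So $\|\lambda I-\beta D\|\le\frac{11}{25}\|\beta D\|$, and (9) applies.

*Expansion around $t=\tau$.* Put $\epsilon=1/(2\nu+1)$ and
$$T_X=\tau(\tau I+QX)^{-1}=I-Q\Phi_\tau(X).$$
The spectrum of $T_X$ lies in $(0,1]$, and $T_{\tilde A}=T_A$. With $\theta=(t-\tau)/\tau\in[-\epsilon,\epsilon]$ we have $\Phi_t(X)=\Phi_\tau(X)(I+\theta T_X)^{-1}$. Integrating the geometric series removes the odd powers:
$$\Phi(X)=\Phi_\tau(X)\bigl(I+e(T_X)\bigr),\qquad e(z)=\sum_{k=2,4,\dots}\frac{(\epsilon z)^k}{k+1}.\tag{10}$$
Let $F=\Phi_\tau(\tilde A)$ and $M=F-\Phi_\tau(B)$. Then $T_A-T_B=-QM$, $FT_A=T_A^\dagger F$ and $FQ=I-T_A^\dagger$. Telescoping $T_A^k-T_B^k$ yields
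$$FT_A^k-\Phi_\tau(B)T_B^k=MT_B^k-\sum_{j=0}^{k-1}(T_A^\dagger)^j(I-T_A^\dagger)\,M\,T_B^{k-1-j}.\tag{11}$$
Suppose that
$$r:=\max\{\|T_A\|,\|I-T_A\|,\|T_B\|\}\le\frac{2\nu+1}{\sqrt3}.\tag{12}$$
The norm of (11) is at most $(k+1)r^k\|M\|$. So (8) and (10) give
$$\|\lambda I-M\|\le\sum_{k=2,4,\dots}(\epsilon r)^k\|M\|\le\tfrac12\|M\| .$$
Then $M\succeq0$ by (9), and $D\succeq0$ by (4). It remains to verify (12).

*Case (b).* With $N=HQ^{1/2}$,
$$I-T_A=Q^{1/2}\,N^\dagger(\tau I+NN^\dagger)^{-1}\,H .$$
Since $x/(\tau+x^2)\le1/(2\sqrt\tau)$, its norm is at most $\frac12\sqrt{\mathrm{snr}}$. The same holds for $I-T_B$. Thus $r\le1+\frac{\sqrt3}{2}\nu$, which implies (12) for $\nu\ge2$.

*Case (a).* Here the KKT conditions provide a bound independent of the power. Let $W_X=I-Q\Phi(X)$. From (5),
$$W_B-W_A=\lambda Q,\qquad 0\preceq\lambda Q\preceq Q^{1/2}\Phi(A)Q^{1/2}\preceq I .$$
Moreover, $HW_A=\bigl[\int t(tI+HQH^\dagger)^{-1}dt\bigr]H$ is a contraction times $H$. Likewise $GW_B$ is a contraction times $G$. Therefore
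$$KW_A=\binom{HW_A}{GW_B}-\binom{0}{\lambda GQ}$$
has norm at most $2\|K\|$. So $\|W_A\|\le2\kappa$, and in the same way $\|W_B\|\le2\kappa$.

By (10), $W_X=w(T_X)$ with $w(z)=z-(1-z)e(z)$. On the circle $|z|=2.4\kappa$ we have $\epsilon|z|<0.4$. Hence $|e(z)|<0.07$ and $|w(z)-z|<0.3\kappa$ there. By Rouché's theorem, for $|\zeta|<2.1\kappa$ the equation $w(z)=\zeta$ has exactly one root $f(\zeta)$ in $|z|<2.4\kappa$. The root is simple, so $f$ is holomorphic. For $X=A,B$, the map $f\circ w$ is the identity near the spectrum of $T_X$, so $T_X=f(W_X)$.

Von Neumann's inequality states that $\|f(W)\|\le\max_{|\zeta|\le\rho}|f(\zeta)|$ if $\|W\|\le\rho$ and $f$ is holomorphic near that disc. Thus $\|T_A\|,\|T_B\|\le2.4\kappa$. Finally, $r\le3.4\kappa<6\kappa/\sqrt3$, which gives (12). ∎

Under Theorem 2, any method whose limit points satisfy (5) converges to the capacity-achieving covariance. For example, at 300 GHz and 300 K we have $\nu\approx20$. Part (a) then covers all powers when $\kappa\le6$, and part (b) covers all channels up to $\mathrm{snr}=30$ dB.

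## IV. Where the Classical Statements Fail

### A. Thermal Noise

**Theorem 3.** *Let $\nu>0$.*

1. *There are a channel with $N_t=N_r=N_e=2$ and a power for which $C>R^\star$. As $\nu\to\infty$, they can be chosen with $\kappa=O(\nu)$ and $\mathrm{snr}=O(\nu^2)$.*
2. *There are a channel and a power for which (1) has a KKT point that is not a local maximizer.*

*Proof.* Both parts use one construction. Let $A_0,B_0\succ0$ satisfy $M=h(A_0)-h(B_0)\succ0$. Put
$$S=cM,\qquad H=A_0^{1/2}S^{-1/2},\qquad G=B_0^{1/2}S^{-1/2},\qquad P_T=\operatorname{tr}S .$$
For large $c$, passivity and case 2 of Assumption 1 hold strictly. We have
$$R(S^{1/2}YS^{1/2})=\operatorname{tr}\phi(A_0^{1/2}YA_0^{1/2})-\operatorname{tr}\phi(B_0^{1/2}YB_0^{1/2}).\tag{13}$$
The gradient of (13) at $Y=I$ is $M$. So $\nabla R(S)=I/c$, and $S$ is a KKT point with $Z=0$.

*Part 1.* Take $B_0=\operatorname{diag}(\tau,2\tau)$ and $A_0=B_0+\delta\mathbf 1\mathbf 1^\dagger$, where $\mathbf 1$ is the all-ones vector. Then $M=\delta\Lambda+O(\delta^2)$, where
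$$\Lambda_{ij}=\int\frac{t\,dt}{(t+i\tau)(t+j\tau)},\qquad
|\Lambda|=\frac12\iint\frac{tt'\tau^2(t-t')^2\,dt\,dt'}{\prod_{i=1}^2(t+i\tau)^2(t'+i\tau)^2}>0 .$$
Hence $M\succ0$ for small $\delta>0$. As $\nu\to\infty$, $\operatorname{tr}\Lambda=\Theta(\tau^{-1})$ and $|\Lambda|=\Theta(\tau^{-4})$. So $M$ can be taken with condition number $O(\nu^2)$, which gives $\kappa=O(\nu)$ and $\mathrm{snr}=O(\nu^2)$.

Here $\Delta\succeq0$ has rank one, so Theorem 1 shows that $S\succ0$ is the only maximizer. Now replace $B$ by $B+\delta'I$ with $\delta'>0$ small. Then $\Delta$ is indefinite. By compactness, all maximizers remain close to $S$, so they are positive definite and have $Z=0$. They violate (6), and Theorem 1 gives $C>R^\star$.

*Part 2.* The function $h$ maps $(0,\infty)$ increasingly onto $(0,1)$. The function $b(u)=\phi'(h^{-1}(u))$ satisfies
$$u=\frac{b}{e^b-1}-\nu b .$$
The right side is a real-analytic bijection of $\mathbb R$ with negative derivative. So $b$ extends to a non-affine real-analytic function on $\mathbb R$.

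Suppose $-b$ were operator monotone on $(0,1)$. By Loewner's theorem [21, Ch. V], it would extend holomorphically to the upper half-plane with nonnegative imaginary part. By the identity theorem, this extension would continue across the whole real axis with real values. Its Nevanlinna measure would then vanish, making $b$ affine, a contradiction.

Hence there are Hermitian $U_1\succeq U_2$ with spectra in $(0,1)$ and a vector $d$ such that $d^\dagger(b(U_1)-b(U_2))d>0$. By continuity we may take $U_1\succ U_2$. Put $A_1=h^{-1}(U_1)$, $B_1=h^{-1}(U_2)$ and
$$A_0=A_1\oplus(\delta+\delta^2),\qquad B_0=B_1\oplus\delta,\qquad Y(s)=I+s\begin{pmatrix}0&d\\ d^\dagger&0\end{pmatrix}.$$
The matrix $M\succ0$ is block diagonal. So the power is constant along $Y(s)$, and the first derivative of (13) vanishes at $s=0$. With $a=\delta+\delta^2$, the second derivative of Bob's term is
$$-2\int\frac{a}{t+a}\,d^\dagger A_1(tI+A_1)^{-1}d\;dt=-2\delta\,d^\dagger\bigl(\beta I-b(U_1)\bigr)d+O(\delta^2).$$
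Subtracting Eve's term leaves $2\delta\,d^\dagger(b(U_1)-b(U_2))d+O(\delta^2)$. This is positive for small $\delta$. ∎

### B. Vacuum Noise

We say that the channel *splits* if some orthogonal projection $\Pi$ commutes with $A$ and $B$ and satisfies $\Pi\Delta\succeq0\succeq(I-\Pi)\Delta$. For example, a channel with $N_r=N_e=1$ splits only if the rows $H$ and $G$ are parallel or orthogonal. The next theorem does not need Assumption 1.

**Theorem 4.** *Let $\nu=0$. If the channel splits, then $C=R^\star$ for every $P_T$. Otherwise, for every $P_T>0$, some rate in (2) exceeds $R^\star$.*

*Proof.* Suppose the channel splits. Replace $B$ by $B_1=\Pi B+(I-\Pi)A\preceq B$. This weakens Eve and cannot lower the capacity. Lemma 1 applies to the new channel with $D=A-B_1=\Pi\Delta$, because $D+2B_1\preceq A+B\preceq I$. Its bound is concave and invariant under conjugation by $2\Pi-I$. It is therefore maximized at some $S$ commuting with $\Pi$, where it equals $R(\Pi S\Pi)\le R^\star$.

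Conversely, suppose no rate in (2) exceeds $R(Q)$, where $Q\in\mathcal Q$. If $\Delta\preceq0$, take $\Pi=0$. Otherwise $R(Q)>0$, as a beam along a positive eigenvector of $\Delta$ has positive rate. Let $V$ be the range of $Q$, and let $\Pi_{HV}$ project orthogonally onto $HV$. Put
$$A'=H^\dagger\Pi_{HV}H,\qquad A''=A-A',$$
and define $B',B''$ from $G$ in the same way.

Since $\Phi_t(A)=H^\dagger(tI+HQH^\dagger)^{-1}H$, the difference $\Phi_t(A)-A''/t$ is positive semidefinite and bounded on $(0,1]$. Adding $yxx^\dagger$ to $Q$ therefore raises Bob's term in $R$ by
$$\int\ln\bigl(1+y\,x^\dagger\Phi_t(A)x\bigr)dt=(x^\dagger A''x)\,y\ln(1/y)+O(y)\qquad(y\downarrow0).$$
Applying this also to Eve, and at $Q=0$, gives
$$R(Q+yxx^\dagger)-R(Q)=x^\dagger(A''-B'')x\;y\ln(1/y)+O(y),$$
$$R(Q+yxx^\dagger)-R(yxx^\dagger)-R(Q)=x^\dagger(B'-A')x\;y\ln(1/y)+O(y).$$
Rescaling to restore the power constraint costs only $O(y)$, because $|\frac{d}{ds}R(sS)|\le N_t/s$ for all $S\succeq0$. Neither perturbation can improve the rate, so
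$$A''\preceq B'',\qquad B'\preceq A'.\tag{14}$$

Let $N=\ker A'\subseteq\ker B'$, with orthogonal projection $\Pi_N$. For $x\in N$ we have $Hx\perp HV$ and $Gx\perp GV$. Thus
$$Q^{1/2}A\Pi_N=Q^{1/2}B\Pi_N=0.\tag{15}$$
We claim that $N\perp V$. If not, $Q_y=(I-y\Pi_N)Q(I-y\Pi_N)$ saves power at first order. So $(1+cy)Q_y\in\mathcal Q$ for some $c>0$ and all small $y>0$. By (15), the eigenvalues of $HQ_yH^\dagger$ and $GQ_yG^\dagger$ move by $O(y^2)$. Therefore
$$R((1+cy)Q_y)=R((1+cy)Q)+O(y^2\ln(1/y)).$$
Since $A''$ and $B''$ vanish on $V$, (14) gives $Q^{1/2}AQ^{1/2}\succeq Q^{1/2}BQ^{1/2}$. These matrices differ because $R(Q)>0$. Hence
$$\tfrac{d}{ds}R(sQ)\big|_{s=1}=\operatorname{tr}h(Q^{1/2}AQ^{1/2})-\operatorname{tr}h(Q^{1/2}BQ^{1/2})>0 .$$
This contradicts optimality and proves the claim.

As $\operatorname{rank}A'\le\dim V$, we get $N=V^\perp$. By (15), the projection onto $V$ commutes with $A$ and $B$. By (14), $\Delta\succeq0$ on $V$ and $\Delta\preceq0$ on $N$. ∎

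## V. A Low-Complexity Design

A nearly optimal covariance can be found even when (6) fails. It suffices to solve the classical problem at noise level $\tau$, for example with the gradient method of [7].

**Theorem 5.** *Let $\nu\ge0$, let Assumption 1 hold, and let $\Delta$ have $p\ge1$ positive eigenvalues. Let $Q$ be the KKT point of $\max_{S\in\mathcal Q}C_s(S/\tau)$. Then*
$$0\le C-R(Q)\le p\,\min\Bigl\{\ln\frac{27}{8}-1,\ \frac1{48\nu(\nu+1)}\Bigr\}<0.22\,p,$$
*where the second entry is read as $+\infty$ for $\nu=0$.*

*Proof.* Let $\lambda,Z$ be the classical multipliers, and put $D_0=\Delta+\tau Z$. By (3), $\Phi_\tau(B+D_0)-\Phi_\tau(B)=\lambda I$. If $\lambda=0$, then $D_0=0$ and $p=0$. So $\lambda>0$, $\operatorname{tr}Q=P_T$, and $D_0\succ0$ by (4). The argument for (7) gives $D_0\preceq A+\|A\|I$.

Diagonalize $D_0$ and $Z$ by one congruence, and let $D$ be the positive part of $\Delta$ in that basis. Then $D\succeq0$, $\Delta\preceq D\preceq D_0$ and $\operatorname{rank}D=p$. Write
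$$c=C_s(Q/\tau),\qquad \sigma=\lambda P_T/p,\qquad z=t/\tau .$$

By concavity, for all $S\succeq0$,
$$C_s^D(S/\tau)\le C_s^{D_0}(S/\tau)\le c+\lambda(\operatorname{tr}S-P_T),$$
with equality at $S=Q$. Taking directional derivatives at $Q$ shows that the concave function $\exp((C_s^D(S/\tau)-c)/p)$ is at most $1+\lambda(\operatorname{tr}S-P_T)/p$. Consequently
$$C_s^D(S/t)\le c+p\ln\bigl(1+\sigma(z^{-1}-1)\bigr),\qquad S\in\mathcal Q.\tag{16}$$

On the range of $Q$ we have $\Delta=D_0\succ0$, so $\operatorname{rank}Q\le p$. The $p$ largest eigenvalues $a_i$ of $Q^{1/2}AQ^{1/2}/\tau$ and $b_i$ of $Q^{1/2}BQ^{1/2}/\tau$ satisfy $a_i\ge b_i$. Thus
$$\exp\bigl(-C_s(Q/t)/p\bigr)=\prod_{i=1}^p\Bigl(\frac{z+b_i}{z+a_i}\Bigr)^{1/p}$$
is a geometric mean of positive concave functions of $z$, and is concave. Its logarithmic derivative at $z=1$ is $\sigma$, by the KKT conditions. Hence
$$C_s(Q/t)\ge c-p\ln\bigl(1+\sigma(z-1)\bigr).\tag{17}$$

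Subtracting (17) from (16) gives
$$C_s^D(S/t)-C_s(Q/t)\le p\ln\bigl(1+\sigma(1-\sigma)(z+z^{-1}-2)\bigr)\le p\ln\Bigl(1+\frac{(t-\tau)^2}{4t\tau}\Bigr).$$
Integrate in $t$ and apply Lemma 1. The integral of the last logarithm is the average of $\ln(1+\frac{\theta^2}{4(1+\theta)})$ over $|\theta|\le1/(2\nu+1)$. This is largest at $\nu=0$, where it equals $\ln\frac{27}{8}-1$. Using $\ln(1+x)\le x$ and symmetrizing in $u=t-\tau$, it is also at most
$$\int_{-1/2}^{1/2}\frac{u^2\,du}{4(\tau^2-u^2)}\le\frac1{48\nu(\nu+1)}.\qquad∎$$

## VI. Conclusion

For passive bosonic MIMO wiretap channels with equal thermal noise $\nu\ge3\kappa$, we have determined the secrecy capacity at all powers, with no degradedness assumption and no restriction on the encoder. When the capacity is positive, it is attained at the only KKT point of the rate maximization problem. A noise threshold of this order is needed. With vacuum noise alone, Gaussian signaling without artificial noise is optimal only for channels that split.

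We have not found the exact capacity in the cases where artificial noise helps. There, under Assumption 1, it is determined to within the gap of Theorem 5. Unequal noise levels at the two receivers are not treated.

## Appendix: Proof of Lemma 1

*The enhanced receiver.* Consider a receiver $\mathsf{EF}$ that obtains, on input $|q\rangle$, independent $\nu$-photon thermal states displaced by $Gq$ and $D^{1/2}q$. For coherent-state encoders this description in terms of the label $q$ is enough. In the other two cases it is a quantum channel, built as follows.

- For $\nu>0$, apply the passive network with blocks $G/\sqrt\nu$ and $D^{1/2}/\sqrt{\nu+1}$, which exists by hypothesis. Heterodyne the first output, obtaining $w$, and prepare $\mathsf E$ in the coherent state $|\sqrt\nu\,w\rangle$. Pass the second output through quantum-limited amplifiers of gain $\nu+1$ to obtain $\mathsf F$.
- For $\nu=0$, apply the passive network with blocks $G,G,D^{1/2}$, and call its outputs $\mathsf E,\mathsf E',\mathsf F$.

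Let $\tilde H=\binom{G}{D^{1/2}}$. Since $A\preceq B+D$, we have $H=J\tilde H$ for a contraction $J$. Applying $J$ to $\mathsf{EF}$, with $\nu$-photon thermal ancillas, reproduces Bob's output on coherent inputs. Channels that agree on all coherent states are equal. So Bob's channel is a degraded version of $\mathsf{EF}$, and $\mathsf E$ is Eve's channel. By Fano's inequality and data processing, any achievable rate $R_0$ satisfies
$$nR_0\le\mathsf I(\mathsf M;\mathsf F^n|\mathsf E^n)+o(n)=\mathsf S(\mathsf F^n|\mathsf E^n)-\mathsf S(\mathsf F^n|\mathsf E^n\mathsf M)+o(n).\tag{18}$$
All entropies are finite because the photon numbers are.

*The second entropy.* We claim that
$$\mathsf S(\mathsf F^n|\mathsf E^n\mathsf M)\ge nN_t\,g(\nu).\tag{19}$$
For coherent-state encoders, condition further on the input labels. This cannot increase the conditional entropy, and it leaves displaced thermal states.

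For general encoders and $\nu>0$, condition further on the heterodyne outcomes. Then $\mathsf E^n$ is pure, and $\mathsf F^n$ is the output of $nN_t$ amplifiers. By [17], a tensor power of the quantum-limited amplifier has its least output entropy on the vacuum, namely $g(\nu)$ per mode.

For $\nu=0$, weak monotonicity gives $\mathsf S(\mathsf F^n|\mathsf E^n)+\mathsf S(\mathsf F^n|\mathsf E'^n)\ge0$ for each message. The two terms are equal by symmetry, which proves (19).

*The first entropy.* Let $S_i$ be the matrix of moments $\langle\hat q_k^\dagger\hat q_j\rangle$ of the average input at time $i$. Then $\frac1n\sum_iS_i\in\mathcal Q$. The state $\omega$ of $\mathsf E_i\mathsf F_i$ has moment matrix $\nu I+\tilde HS_i\tilde H^\dagger$. Let $\gamma$ be the phase-invariant Gaussian state with the same matrix. Since $\ln\gamma$ is a phase-invariant quadratic form on its support,
$$\mathsf S(\mathsf F|\mathsf E)_\gamma-\mathsf S(\mathsf F|\mathsf E)_\omega=\mathsf D(\omega\|\gamma)-\mathsf D(\omega_{\mathsf E}\|\gamma_{\mathsf E})\ge0,$$
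where $\mathsf D$ is relative entropy. This is Gaussian extremality of conditional entropy [22]. With strong subadditivity it gives
$$\mathsf S(\mathsf F^n|\mathsf E^n)\le\sum_i\mathsf S(\mathsf F_i|\mathsf E_i)\le nN_t\,g(\nu)+\sum_iR^D(S_i).$$
Together with (18), (19) and the concavity of $R^D$, this proves the lemma. ∎
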